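# Limits of Sampled-Data Adaptive Control for Uncertain MIMO Systems with Time-varying Delay and Nonlinear Dead-zone Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much uncertainty in nonlinear dead-zones sampled-data feedback can tolerate. The plants are $m$-input systems in normal form with an unknown drift of linear growth, bounded time-varying state delays and a diagonally dominant input gain. Each dead-zone is fixed but unknown, with slopes in $[1,\kappa]$. Over all deterministic controllers with a small sampling period $h$, the largest $\kappa$ compatible with global boundedness has the exact order $h^{-2-1/(2m-1)}$. This order is attained by a controller whose ultimate tracking error is $O(h)$. For diagonal input gains and $m\ge2$, the familiar condition $\dot\tau\le\mu<1$ strictly raises the exponent, to at least $15m/(7m-2)$ and, for $m\ge4$, at most $15m/(7m-3)$. As $m$ grows, the exponent therefore tends to $15/7$ with this condition and to $2$ without it.

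## 1. Introduction

Dead-zones and time delays occur together in many multi-input multi-output (MIMO) systems, such as manipulators, hydraulic drives and vehicles. The output of a dead-zone is rarely measured, and its two branches are generally nonlinear and unrelated. A common model therefore assumes only that the slopes lie between two positive constants, and continuous-time designs often need no knowledge of the upper one. A digital controller, however, must hold each command for a full period. Whenever it enters an unexplored part of a branch, it risks a large impulse. Delayed couplings pass this impulse to the other channels, which must then explore their own branches.

The closest works are the following. Tao and Kokotović (1994, 1995) introduced adaptive dead-zone inverses in continuous and discrete time, for linear branches. Zhang and Ge (2007) treated nonlinear branches in MIMO delay systems and obtained semiglobal results. Li, Chen, Fu and Sun (2015), whose model is the starting point here, proposed an integral Lyapunov–Krasovskii design for global tracking under $\dot\tau\le\mu<1$. Funnel control (Berger, Ilchmann and Ryan, 2021) also accommodates dead-zones and delays. However, these last three designs update the input continuously, and they do not identify what no controller can do.

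The study of such limits for nonparametric uncertainty goes back to Xie and Guo (2000), who found the critical Lipschitz constant $3/2+\sqrt2$ for first-order discrete-time systems. Related limits are known for higher-order systems (Zhang and Guo, 2002), sampled-data systems (Xue and Guo, 2002) and unknown growth exponents (Liu, 2026). In these results there is one input and the uncertainty lies in the drift. It is thus natural to ask how large a slope ratio feedback can handle when the actuators are unknown, and how the answer depends on the number of inputs and on the delays.

For the class of Section 2, deterministic controllers and small $h$, the contributions are as follows.

i) A controller is constructed that gives global boundedness and ultimate tracking error $O(h)$ for $\kappa\le c\,h^{-2-1/(2m-1)}$, with no condition on the delay rate (Theorem 3.1).

ii) No controller gives global boundedness for $\kappa\ge C\,h^{-2-1/(2m-1)}$, even with identity inertia and delay rate at most one (Theorem 4.1).

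iii) For diagonal inertia, $m\ge2$ and delay rate below one, a second controller gives global boundedness for $\kappa\le h^{-\alpha}$, for every $\alpha<15m/(7m-2)$ (Theorem 3.2). The rate condition, usually imposed to make a Lyapunov–Krasovskii functional decrease, thus changes what feedback can achieve.

iv) For $m\ge4$, the exponent in iii) cannot exceed $15m/(7m-3)$, even without delay (Theorem 4.2).

Some ideas are borrowed. Revealing an unknown function only where the controller queries it follows Xie and Guo (2000). The supervisors are related to switching control (Fu and Barmish, 1986) and to zooming (Brockett and Liberzon, 2000). The scan in Section 3.1 is the folklore "egg-dropping" search.

## 2. Problem Statement and Assumptions

Consider the system

$$
\begin{aligned}
\dot x_j&=x_{j+1},\quad j=1,\dots,n-1,\qquad y=x_1,\\
\dot x_n&=B^{-1}(t,x)\big[F\big(t,x(t),x(t-\tau_1(t)),\dots,x(t-\tau_m(t))\big)+u\big],
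\end{aligned}\tag{1}
$$

where $x_j\in\mathbb R^m$, $x=(x_1,\dots,x_n)$, and $u_i=N_i(v_i)$ is the unmeasured output of the $i$th dead-zone. Disturbances are included in $F$. The unknown maps $F$ and $G=B^{-1}$ are measurable in $t$ and continuous in the states. Initial histories are continuous. We write $|\cdot|$ for the 1-norm and $\mathbf 1_i$ for the $i$th unit vector, and set $\operatorname{sgn}0=1$. The constants $L,D,\bar\tau>0$ and $\beta\ge1$ below are known.

**Assumption 2.1.** Each $N_i$ is continuous and vanishes on an unknown interval $[\delta_{il},\delta_{ir}]\subset[-D,D]$ with $\delta_{il}<0<\delta_{ir}$. On each of the two remaining half-lines, its difference quotients lie in $[1,\kappa]$.

**Assumption 2.2.** For every $i$,

$$G_{ii}-\sum_{j\ne i}|G_{ji}|\ge1/\beta,\qquad\sum_j|G_{ji}|\le\beta .$$

The drift satisfies $|F(t,\chi_0,\dots,\chi_m)|\le L\sum_j|\chi_j|+D$. The reference $y_d\in C^n$ satisfies $\sum_{j=0}^n|y_d^{(j)}|\le D$.

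**Assumption 2.3.** The unknown delays $\tau_j$ are measurable, with values in $[0,\bar\tau]$.

The delays have *rate $\mu$* if $\tau_j(t')-\tau_j(t)\le\mu(t'-t)$ whenever $t\le t'$. This is assumed only where stated.

**Remark 2.1.** A known lower slope is normalized to one by scaling $v$, so $\kappa$ is the slope ratio. Linear growth of $F$ is a restriction compared with Li et al. (2015). It excludes finite escape between samples.

Let $t_k=kh$. A *controller* is any sequence of deterministic maps $v_k=\mathcal C_k(x(t_0),\dots,x(t_k))$, with $v=v_k$ on $[t_k,t_{k+1})$. The maps may depend on $y_d$, $h$, $\kappa$ and the known constants. The first objective is *global boundedness*: $x$ and $v$ are bounded for every admissible plant and initial history. The second is a small tracking error.

Let $\kappa^*(h)$ be the supremum of the $\kappa$ for which global boundedness is achievable for every admissible reference. Let $\kappa^*_\mu(h)$ be the same quantity for the subclass with diagonal $B$ and delays of rate $\mu$.

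Throughout, $c$ and $C$ are positive constants depending only on $m,n,L,\beta,\bar\tau$, and on $\mu,\alpha$ where these occur. The period $h$ is small in terms of the same data.

A *branch* is a pair $b=(i,\sigma)$ with $\sigma=\pm1$, and its opposite is $\bar b=(i,-\sigma)$. There are $q=2m$ branches. To *apply $b$ at position $p\ge0$* means to set $v_i=\sigma p$ for one period, the other inputs being zero unless stated otherwise. The resulting *value* $g_b(p)=\sigma N_i(\sigma p)$ is nondecreasing and $\kappa$-Lipschitz in $p$, with

$$g_b(0)=0,\qquad g_b(p)\ge p-D.\tag{2}$$

Let $\tilde x=x-(y_d,\dots,y_d^{(n-1)})$ for $t\ge0$ and $\tilde x=x$ for $t<0$. The filtered error $s=(d/dt+1)^{n-1}(y-y_d)$ (Slotine and Li, 1991) satisfies

$$\dot s=Gu+\phi,\qquad|\phi(t)|\le C\Big(D+|\tilde x(t)|+\sum_j|\tilde x(t-\tau_j(t))|\Big).\tag{3}$$

Put $s_k=s(t_k)$, and call $\psi_k=\int_{t_k}^{t_{k+1}}|\phi|$ the *noise* of step $k$. The average $G_k$ of $G$ over this step also satisfies Assumption 2.2. Hence

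$$|s_{k+1}-s_k-hG_ku_k|\le\psi_k,\qquad|u_k|/\beta\le|G_ku_k|\le\beta|u_k|.\tag{4}$$

The controllers will use the measured quantities

$$S_k=\max_{j\le k}e^{-(t_k-t_j)/2}|s_j|,\qquad I_k=D+h\sum_{j\le k}(|s_j|+D).$$

**Lemma 2.1.** There is a constant $L_1\ge1$ such that every solution under a held input admits an index $k_0$ with the following properties.

(a) For $k\ge k_0$,

$$\psi_k\le L_1h(S_{k+1}+D),\qquad\max_{[t_k,t_{k+1}]}|\tilde x|\le L_1(S_{k+1}+hD).$$

(b) Suppose the delays have rate $\mu<1$. Then for $k_0\le k_1\le k'<k''$ and $\Delta=t_{k''}-t_{k'}$,

$$\sum_{k<k_1}\psi_k\le L_1I_{k_1},\qquad\sum_{k'\le k<k''}\psi_k\le L_1\Big((1+\Delta)I_{k_1}+\Delta\max_{k_1\le k\le k''}|s_k|\Big).$$

*Proof.* Let $\iota=D+\max_{[-\bar\tau,0]}|x|$. Stability of the filter gives

$$|\tilde x(t)|\le C\Big(|s(t)|+\int_0^te^{-3(t-t')/4}|s(t')|\,dt'+\iota e^{-t/2}\Big).\tag{5}$$

By (4), $h|u_k|\le\beta(|s_{k+1}-s_k|+\psi_k)$. Therefore

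$$|s(t)|\le C(|s_k|+|s_{k+1}|+\psi_k),\qquad t\in[t_k,t_{k+1}].\tag{6}$$

(a) Let $W(t)=\iota e^{-t/2}+\max_{0\le t'\le t}e^{-(t-t')/2}|s(t')|$. The function $e^{t/2}W(t)$ is nondecreasing, so (3) and (5) give $|\tilde x|\le CW$ and $|\phi|\le C(W+D)$. Taking the weighted maximum of (6) yields

$$W(t_{k+1})\le\iota e^{-t_{k+1}/2}+CS_{k+1}+Ch\big(W(t_{k+1})+D\big).$$

Absorb the term $ChW$, and choose $k_0$ with $\iota e^{-t_{k_0}/2}\le hD$.

(b) Enlarge $k_0$ so that $I_{k_0}\ge\iota$. The map $t\mapsto t-\tau_j(t)$ multiplies distances by at least $1-\mu$. Hence, for Borel $f\ge0$,

$$\int f(t-\tau_j(t))\,dt\le(1-\mu)^{-1}\int f .\tag{7}$$

With (3) and (5), this gives $\int_0^t|\phi|\le C(\int_0^t|s|+\iota+Dt)$. Summing (6) gives $\int_0^{t_k}|s|\le CI_k+Ch\int_0^{t_k}|\phi|$. Both integrals are therefore at most $CI_k$ for $k\ge k_0$, which proves the first inequality.

Next, split $s$ in (5) into its parts before and after $t_{k_1}$. On $[-\bar\tau,t_{k''}]$, the function $|\tilde x|$ is then bounded by a function of integral at most $CI_{k_1}$ plus $CH$, where $H=\max_{[t_{k_1},t_{k''}]}|s|$. By (3) and (7), the second inequality holds with $H$ in place of the sampled maximum. Applying this to single periods in (6) gives $H\le C(\max_{k_1\le k\le k''}|s_k|+I_{k_1}+hH)$, which completes the proof. ∎

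## 3. Control Design and Analysis

### 3.1 Arbitrary delays

The class grows with $\kappa$, so we may take $\kappa=c_*h^{-2-1/(q-1)}$, with $c_*\le1$ fixed below. In particular $\kappa\le h^{-3}$. Set

$$\epsilon=\frac1{24\beta^2L_1},\quad\Lambda=\frac{48q\beta^2}{\epsilon},\quad J=\Big\lfloor\frac{\epsilon}{16qh}\Big\rfloor,\quad C_0=(2m+3)\beta^2,\quad T=1+2\ln\frac1h .$$

The controller works in stages. Each stage has a *level* $R$ and a *cap* $P_b\in[0,\infty]$ for each branch. Initially $R=\Lambda\max(S_0,D)$ and $P_b=\infty$.

A *probe* of $b$ at $p$ applies $b$ at position $\min(p,P_b)$. Its *reading* is $|s_{k+1}-s_k|/h$. The probe is *high* if the reading is at least $R$, and *low* otherwise.

**Calibration.** For each branch in turn, start from the interval $[0,2R]$ and perform four rounds. In each round, divide the interval into $J$ equal parts and probe the interior division points from left to right, stopping at the first high probe. Keep the part that ends there, or the last part if no probe is high. After four rounds, let $p_b$ be the smaller of $P_b$ and the right endpoint.

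**Relay.** After calibration, choose at each step an index $i$ maximizing $|s_{k,i}|$, and apply $b=(i,-\operatorname{sgn}s_{k,i})$ at $p_b$.

**Supervision.** After every step, the following rules determine the next level $R^+$.

- The stage is *aborted* if $S_k>\epsilon R$, or if the relay has run for time at least $T$ and $S_k>C_0hR$. Then $R^+=\max(R,\Lambda S_k)$. To set the new caps, consider the current run of consecutive aborted stages, going back at most $q$ stages. The cap $P_b$ is the smallest position at which a probe of $b$ in these stages read at least $R^+$, or $\infty$ if there is none.
- Otherwise, if the relay has run for time at least $T$ and $R\ge2\Lambda D$, the stage is *completed*. Then $R^+=R/2$ and the new caps are the $p_b$.

For small $h$, every stage starts with $S_k\le R/\Lambda$ and $D\le R/\Lambda$.

Suppose, for a contradiction, that infinitely many stages are aborted. Choose an abort so late that the last $q$ stages all started after $k_0$. Only stages following this abort are considered below.

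**Lemma 3.1.** Every probe has value at most $(2\beta+2\kappa/J)R$. If calibration ends without an abort, then

$$R/(2\beta)\le g_b(p_b)\le2\beta R\quad\text{for all }b,\tag{8}$$

and the stage is never aborted.

*Proof.* If $S_{k+1}\le\epsilon R$, Lemma 2.1(a) gives $\psi_k\le hR/2$. By (4), a reading of at least $R$ then implies a value of at least $R/(2\beta)$. A smaller reading implies a value of at most $3\beta R/2$.

Every finite cap has value at least $R/(2\beta)$. After an abort this holds because $S_k\le\epsilon R$ throughout the preceding run of aborted stages. After a completed stage it follows inductively from (8).

Together with (2), this shows that $g_b(\min(\cdot,P_b))$ is always at most $3\beta R/2$ at the left end of the current interval and at least $R/(2\beta)$ at its right end. Each probe lies within $2R/J$ of the left end or of a low probe, which gives the first claim. The final interval has length $2R/J^4$, and $2\kappa/J^4\le1/2$ for small $h$. This gives (8).

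Now consider a relay step with $S_k\le\epsilon R$. Since $S_{k+1}\le S_k+\beta h|u_k|+\psi_k$, Lemma 2.1(a) gives

$$\psi_k\le2L_1h(S_k+\beta h|u_k|+D)\le6L_1\epsilon hR=hR/(4\beta^2).$$

If $|s_k|\ge2m\beta^2hR$, the term $hG_ku_k$ does not reverse the sign of $s_{k,i}$. Column dominance then gives $|s_k+hG_ku_k|\le|s_k|-hR/(2\beta^2)$. If $|s_k|$ is smaller, then $|s_{k+1}|\le C_0hR$. In either case,

$$|s_{k+1}|\le\max\{|s_k|-hR/(4\beta^2),\ C_0hR\}.$$

Thus $S_k\le\epsilon R$ persists, $|s_k|\le C_0hR$ after one time unit, and $S_k\le C_0hR$ from time $T$ on. ∎

**Lemma 3.2.** Every aborted stage contains a probe, called its *culprit*, whose value $U$ and reading $\rho$ satisfy

$$\frac{3\beta R}{\Lambda}<hU\le\frac{3\beta R^+}{\Lambda},\qquad\rho\ge\frac{R^+}{8q\Lambda h}.\tag{9}$$

Moreover, $R<R^+\le C_1\kappa h^2R$, with $C_1$ independent of $c_*$.

*Proof.* By Lemma 3.1, the abort occurs during calibration. At that instant $S:=S_k=|s_k|>\epsilon R$ and $R^+=\Lambda S$.

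The initial state and the at most $4qJ$ low probes contribute at most $R/\Lambda+4qJhR\le S/2$ to $|s_k|$. There are at most $4q$ high probes, so one of them satisfies $S/(8q)\le h\rho\le2S$. Its noise is at most $2L_1hS\le S/(16q)$. By (4),

$$S/(16q\beta)\le hU\le3\beta S .$$

This gives (9) by the choice of $\Lambda$. The bound on $R^+$ follows from $U\le(2\beta+2\kappa/J)R$ and $\kappa h\ge1$. ∎

After a completed stage, the caps limit all values to $4\beta R$. For small $h$ this is incompatible with (9), so no abort can follow. Consequently all the stages under consideration are aborted, and their levels $R_j$ increase.

Among $q+1$ consecutive stages, two stages $j<j'\le j+q$ have culprits on the same branch. If the earlier reading satisfied $\rho_j\ge R_{j'}$, the cap in stage $j'$ would give

$$hU_{j'}\le hU_j\le3\beta R_{j+1}/\Lambda\le3\beta R_{j'}/\Lambda,$$

contrary to (9). Hence $\rho_j<R_{j'}$, and

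$$\frac1{8q\Lambda h}<\frac{R_{j'}}{R_{j+1}}\le(C_1\kappa h^2)^{q-1}=\frac{(C_1c_*)^{q-1}}h .$$

This is false for small $c_*$. There are therefore only finitely many aborts.

The last stage then has $R<2\Lambda D$, and its relay runs forever with $S_k\le C_0hR$ eventually. The input takes finitely many values. Lemma 2.1(a) now yields the first main result.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, there are $c,C,h_0>0$ such that, for $h\le h_0$ and $\kappa\le c\,h^{-2-1/(2m-1)}$, the controller above achieves global boundedness and*

$$\limsup_{t\to\infty}|\tilde x(t)|\le ChD .$$

**Remark 3.1.** Analyses of nonlinear dead-zones often replace $N_i$ by an arbitrary time-varying gain in $[1,\kappa]$. Under sampling this loses a great deal. For $\dot x=Lx+k(t)v$, one of the two extreme gains always gives $|x(t_{k+1})|\ge e^{Lh}\frac{\kappa-1}{\kappa+1}|x(t_k)|$. That model therefore tolerates only $\kappa=O(1/h)$.

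### 3.2 Delays of rate below one

When $\mu<1$, Lemma 2.1(b) shows that a spike of $s$ affects the other channels through its area rather than its height. It then pays to remove each spike quickly, even at the risk of causing another.

Let $m\ge2$, let $B$ be diagonal, and let the delays have rate $\mu<1$. It suffices to take $\kappa=h^{-\alpha}$ with $15/7<\alpha<15m/(7m-2)$. Put

$$z=\kappa^{1/5},\quad\Gamma=\kappa h^2,\quad\ell=\ln(1/h),\quad J_0=\lfloor1/(\ell^3h)\rfloor,\quad J_1=\lceil z^2\rceil .$$

Since $2<\alpha<5/2$, we have $\Gamma\ge1$, while $hz^2$ and $hz\Gamma=(hz^2)^3$ are positive powers of $h$. We write $X\lesssim X'$ for $X\le C\ell^CX'$. The symbol $o(\cdot)$ refers to $h\to0$, uniformly over plants and stages.

When $b=(i,\sigma)$ is applied at $p$, call $a=hg_b(p)$ the *strength* and $d=\sigma(s_{k+1,i}-s_{k,i})$ the *displacement*. This input does not enter the other coordinates, and

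$$a/\beta-\psi_k\le d\le\beta a+\psi_k.\tag{10}$$

At level $R$, a *table of rating $A$* for $b$ assigns a position to each $X\ge R$. It is *correct* if that position has strength in $[\min(A,X)/(4\beta),\,3\beta X]$. A correct table remains correct at higher levels.

The controller stores the tables made in the current stage and in the preceding $m$ stages. For each branch it uses a stored table of largest rating. That rating, or zero if there is no table, is the rating of the branch. Two operations are used.

**Test$(b,P,J)$.** Apply $b$ at the positions $8\beta Pj/(hJ^2)$, $j=1,\dots,J$, stopping as soon as the total displacement reaches $P$. Let $p^*$ and $d^*$ be the last position and displacement of this *ramp*.

For each scale $X'=R,2R,4R,\dots$ below $d^*/2$, perform $\lceil10\ell\rceil$ bisection steps on $[0,p^*]$. Each step applies the midpoint and keeps the left half exactly when the displacement is at least $X'$. Record the final right endpoint.

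The new table assigns $p^*$ to every $X\ge d^*/2$. To any other $X$ it assigns the record of the largest scale $X'\le X$. Its rating is $\max(P/J,\,d^*-R)$.

**Return$(i)$.** While $|s_{k,i}|>6\beta^2R$, apply $(i,-\operatorname{sgn}s_{k,i})$ at the position assigned to $X=|s_{k,i}|/(6\beta^2)$. Stop in any case after $\lceil1/h\rceil$ steps.

A stage starts with level $R=\ell^2I_k+|s_k|$. For each branch $b=(i,\sigma)$ in turn whose rating is below $R/J_0$, it performs the following *episode*.

1. Run Test$(b,R,J_0)$, and let $A$ be the resulting rating. If $A\le R$, end the episode.
2. If the rating $A^-$ of $\bar b$ is below $A/J_1$, run Test$(\bar b,A,J_1)$.
3. Run Return$(i)$.

After each episode, the stage is aborted if $I_k>R/\ell$ or $|s_k|>\ell R$. Once all branches have been treated, a relay starts. In it, all channels simultaneously apply $(i,-\operatorname{sgn}s_{k,i})$ at the position assigned to $X=R$. The relay is aborted if $|s_k|>\ell R$. Every abort starts a new stage, whose level satisfies $R^+>\ell R$.

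**Lemma 3.3.** An episode starting after $k_0$ produces correct tables, and $A\lesssim\Gamma R$. If all stored tables are correct, then any Return in the episode reaches $|s_{k,i}|\le6\beta^2R$, and the episode increases $I_k$ by at most $CR/\ell^2+E$. Here $E=0$ if $A\le R$, and otherwise

$$E\lesssim hA\min\{z^2,\ 1+A/A^-\}.\tag{11}$$

*Proof.* The episode starts with $I_k\le R/\ell$ and $|s_k|\le\ell R$. By Lemma 2.1(b), a block of steps of duration $\Delta\le1$ has total noise at most

$$L_1(2R/\ell+\Delta H),\tag{12}$$

where $H$ is the maximum of $|s_k|$ from the start of the episode to the end of the block. All blocks below have $\Delta=o(1)$, so the contribution of the noise to $H$ can be absorbed.

*The tests.* We treat the two tests in order. Let $H_0$ bound $|s_k|$ up to the start of the test. For the first test $H_0=\ell R$, and the analysis of that test gives $H_0\lesssim A$ for the second. In both cases $P\ge R$ and $hJ(H_0+P)=o(P)$.

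Before the last ramp step the total displacement is below $P$. Up to that point, (12) gives $|s_k|\le C(H_0+P)$ and total noise $o(P)$. The strengths so far therefore sum to at most $2\beta P$, and the last strength satisfies

$$a^*\le2\beta P+8\beta\kappa P/J^2 .$$

Thus $a^*$, $d^*$ and the new rating are $\lesssim\Gamma R$ in the first test, and $\lesssim zA$ in the second. At most $C\ell^2$ bisection steps follow, each of strength at most $a^*$. Hence $|s_k|\lesssim z\Gamma R$ throughout, and by (12) every single step has noise $o(R)$.

The ramp does reach $P$, because by (2) its $J$ strengths would sum to at least $4\beta P-hJD\ge3\beta P$. The strengths are nondecreasing, so (10) gives

$$\max\{P/(2\beta J),\ (d^*-R/2)/\beta\}\le a^*\le\beta(d^*+R/2).$$

Hence $p^*$ is a correct entry for $X\ge\max(R,d^*/2)$. It also follows that $a^*\le C(R+\text{new rating})$, which gives the bound on $H_0$ used above.

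During a bisection at scale $X'$, the left end has strength at most $3\beta X'/2$ and the right end has strength at least $X'/(2\beta)$. Their final difference is at most $\kappa hp^*2^{-10\ell}=o(R)$. The recorded strength is therefore in $[X'/(2\beta),2\beta X']$, and the table is correct.

*The return.* Let $A'$ be the rating of $\bar b$ in step 3, and put $A_0=\min(A,A')$. Let $H_1\ge R$ bound $|s_k|$ up to the start of step 3. There are two cases:

- If the second test was skipped, then $A'=A^-\ge A/J_1$ and $H_1\lesssim A$.
- If it was run, then $A/J_1\le A'\lesssim zA$ and $H_1\lesssim A+A'$.

In both cases $H_1/A_0\lesssim z^2$.

Apart from noise, a return step reduces $|s_{k,i}|$ by an amount between $\min(A_0,X)/(4\beta^2)$ and $|s_{k,i}|/2$. Over $\lesssim z^2$ steps, (12) gives $|s_k|\le2H_1$, total noise $o(H_1)$ and single-step noise $o(R)$. The phase with $X>A_0$ therefore lasts at most $1+CH_1/A_0$ steps. After it, $|s_{k,i}|$ decreases geometrically and reaches the target in at most $C\ell$ steps. The total is below $1/h$.

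*The area.* Each step adds $h(|s_k|+D)$ to $I_k$. The first ramp, without its last step, adds at most $CR/\ell^2$. If $A\le R$, there is no bisection and the last step is negligible.

Let $A>R$. If the second test is skipped, the remaining steps add $\lesssim hA(1+A/A^-)$, and $A/A^-\le J_1$. If it is run, then $A/A^->J_1$, and they add

$$\lesssim hAJ_1+h(A+A')^2/A_0\lesssim hAz^2 .$$

Both cases give (11). ∎

Suppose again that there are infinitely many aborts. Consider only stages so late that they and their $m$ predecessors start after $k_0$. All stored tables are then correct.

At the end of any episode,

$$|s_k|\le C(R+I_k).\tag{13}$$

Indeed, each coordinate was at most $CR$ at the start of the stage or at the end of its latest Return. Since then it has been moved only by noise, of total at most $L_1I_k$, and by at most two tests with $A\le R$.

We next show that the relay cannot be aborted. It starts with $I_k\le R/\ell$ and, by (13), with $|s_k|\le CR$. Its strengths lie in $[c\ell^3hR,\,3\beta R]$. Up to and including a first abort, $|s_k|\le2\ell R$. A run of samples on which $s_{k,i}$ keeps its sign starts with $|s_{k,i}|\le CR$. After time $\Delta$ in this run, Lemma 2.1(b) gives

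$$|s_{k,i}|\le CR-c\ell^3R\Delta+L_1\big((1+\Delta)R/\ell+2\ell R\Delta\big)\le C'R .$$

So $|s_k|$ never exceeds $\ell R$.

Every stage is therefore aborted after an episode. By (13), at that instant $I_k>R/\ell$ and $R^+\lesssim I_k$. The initial value of $I_k$ and the terms $CR/\ell^2$ account for less than half of this $I_k$. Some episode, the *culprit*, thus has $R^+\lesssim E$. Since $hA\lesssim h\Gamma R$ is smaller than $R^+$ by a power of $h$, (11) gives

$$R^+\lesssim hz^2A\lesssim hz^2\Gamma R,\qquad R^+A^-\lesssim h\Gamma^2R^2.\tag{14}$$

Suppose stages $j<j'\le j+m$ have culprits in the same channel. The table of rating $A_j$ made by the earlier culprit is still stored in stage $j'$.

- If the two branches are opposite, (14) gives $R_{j'+1}A_j\lesssim h\Gamma^2R_{j'}^2$.
- If they coincide, then $A_j<R_{j'}/J_0$. The same bound follows from (14), because $hz^2\le\Gamma$.

Since $R_{j+1}\lesssim hz^2A_j$, in both cases

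$$R_{j'+1}R_{j+1}\lesssim(hz^2\Gamma)(h\Gamma)R_{j'}^2 .$$

Write $R_{j+1}/R_j=h^{-\nu_j}$, and put $\nu=7\alpha/5-3$ and $\omega=3-\alpha$. We have shown

$$0<\nu_j\le\nu+o(1),\qquad\nu_{j'}\le\nu-\omega+\sum_{j<l<j'}\nu_l+o(1).\tag{15}$$

The condition $\alpha<15m/(7m-2)$ says exactly that $\eta:=\omega-(m-1)\nu>0$.

If $j'-j<m$, then (15) gives $\nu_{j'}\le-\eta+o(1)<0$, which is impossible. Any $m$ consecutive culprits therefore lie in distinct channels, so stages $j$ and $j+m$ always share a channel. As $m\ge2$, (15) now gives $\nu_{j+m}\le\nu_{j+m-1}-\eta/2$ for all late $j$. This contradicts $\nu_j>0$.

Hence some relay runs forever with $|s_k|\le\ell R$, and Lemma 2.1(a) yields the second main result.

**Theorem 3.2.** *Under Assumptions 2.1–2.3, let $m\ge2$, let $B$ be diagonal, and let the delays have rate $\mu<1$. For every $\alpha<15m/(7m-2)$ there is $h_0>0$ such that global boundedness is achievable whenever $h\le h_0$ and $\kappa\le h^{-\alpha}$.*

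## 4. Impossibility Results

### 4.1 Construction of the plant

Fix any controller. Take $B$ equal to the identity, $y_d=0$, and any admissible break points. Write $w=x_n$, so that $\dot w=F+u$. The initial history is $w\equiv\mathbf 1_1$, with all other states zero.

The plant is built step by step. The *frontier* of a branch is the largest position used so far, or its break point if that is larger. Its *reach* $r_b$ is the value at the frontier. When $v_k$ *advances* a frontier by $\xi>0$, we extend $g_b$ linearly with a slope in $[1,\kappa]$. The slope is one unless stated otherwise. We then choose $F$ on $[t_k,t_{k+1})$. Parts never explored receive slope one.

The drifts below are Lipschitz in the states, so solutions are unique. Since the controller is deterministic, the resulting fixed plant reproduces the constructed trajectory.

Put $\lambda=\min(L,1)/10$ and $\gamma=1+3\lambda h$. Call $b=(i,\sigma)$ *$Y$-weak* at $t_k$ if $r_b\le\lambda Y$ and $\sigma w_i(t_k)\le Y$. The following fact is immediate.

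**(W)** Suppose $b$ is $Y$-weak at $t_k$, is advanced by at most $\lambda^2hY$ with slope one, and $\sigma F_i\le\lambda Y$ during the step. Then $\sigma u_{k,i}\le2\lambda Y$, and $b$ is $\gamma Y$-weak at $t_{k+1}$.

At each step one branch $(i,\sigma)$ is the *victim*, and $F=-\sigma\varphi\,\mathbf 1_i$ with $\varphi\ge0$. We also keep a scale $Y$. It starts at $1$, is multiplied by $\gamma$ after each step, and is occasionally reset. Let $Y_k$ be its value during step $k$. The first victim is $(1,-1)$.

**Lemma 4.1.** Suppose that from step $k_*$ on the victim is fixed, $Y_{k+1}=\gamma Y_k$, the victim satisfies the hypotheses of (W) with $Y=Y_k$, and $\varphi\ge\min(L|w|,5\lambda Y_k)$. If

$$-\sigma w_i(t_{k_*})\ge Y_{k_*}\qquad\text{or}\qquad\int_{t_{k_*}}^{t_{k_*}+1}\varphi\ge5Y_{k_*},$$

then $w$ is unbounded.

*Proof.* If $-\sigma w_i(t_k)\ge Y_k$, then $-\sigma w_i\ge Y_k/2$ during the step. So $\varphi\ge5\lambda Y_k$, and $-\sigma w_i(t_{k+1})\ge\gamma Y_k$. This proves the first case.

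In the second case, let $t_k$ be the first sampling instant at or after $t_{k_*}+1$. Then $Y_k\le e^{6\lambda}Y_{k_*}\le2Y_{k_*}$, and $-\sigma w_i(t_k)\ge(5-1-8\lambda)Y_{k_*}\ge Y_k$. The first case applies. ∎

### 4.2 Delays of rate one

Let $\kappa=C_*h^{-2-1/(q-1)}$, $\Pi=(\kappa h)^{1/q}$ and $M=10/\min(\bar\tau,1)$. Keep the branches in a queue with places $0,\dots,q-1$. The branch in place $j$ has scale $Y_b=\Pi^jY$, and the victim is in place $0$. Choose

$$\varphi=\min\{L(|w(t)|+|w(t-\tau(t))|),\ MY_k\},\qquad\tau(t)=\min(t-t^\star,\bar\tau).$$

All delays equal $\tau$. The instant $t^\star$ starts at $0$ and is only moved forward, so $\tau$ has rate one.

A *trigger* occurs when some branch is advanced by more than $\lambda^2hY_b$. Among such branches, choose one with the largest advance $\xi$. Give it slope $\kappa$, move it to the last place, and reset $Y=\Pi\xi/(\lambda^2h)$. This is done before $F$ is chosen for the step.

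We claim that every branch stays $Y_b$-weak. For every branch $\sigma F_i\le\lambda Y_b$, because $M\le\lambda\Pi$ for small $h$ and the victim has $\sigma F_i\le0$. So (W) covers steps without a trigger.

At a trigger, $Y$ grows by a factor of at least $\Pi$, and each other branch drops at most one place. No $Y_b$ decreases, and all other advances are within the new thresholds. Hence (W) covers the other branches. The new reach of the chosen branch is at most

$$\xi/(\lambda h)+\kappa\xi\le\kappa\xi/\lambda=\lambda Y_b ,$$

so it too is $\gamma Y_b$-weak after the step. This proves the claim.

A trigger at step $k$ moves $w$ by at least

$$h\kappa\xi-hMY_k\ge\big(\lambda^2C_*^{(q-1)/q}-M\big)Y_k\ge2MY_k/L$$

for large $C_*$. One of $|w(t_k)|$ and $|w(t_{k+1})|$ is thus at least $MY_k/L$. From time $t_{k+1}$ on, let $t^\star$ be the corresponding instant.

If there are infinitely many triggers, $w$ is unbounded because $Y_k\to\infty$. If there are none, the first case of Lemma 4.1 applies. If the last trigger is at step $k$, then $\varphi\ge MY_k$ on $[t_{k+1},\,t_k+\min(\bar\tau,1)]$, and the second case applies. This proves the converse of Theorem 3.1.

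**Theorem 4.1.** *There are $C,h_0>0$ such that, for $h\le h_0$ and $\kappa\ge C\,h^{-2-1/(2m-1)}$, every controller has an unbounded trajectory on some plant satisfying Assumptions 2.1–2.3 with identity inertia, delays of rate one and $y_d=0$. Consequently, for small $h$,*

$$c\,h^{-2-\frac1{2m-1}}\le\kappa^*(h)\le\kappa_1^*(h)\le C\,h^{-2-\frac1{2m-1}} .$$

### 4.3 Plants without delay

Let $m\ge4$, $\kappa=C_*h^{-15m/(7m-3)}$, $z=\kappa^{1/5}$ and $\Pi=z^{3/m}$. As $h\to0$, we have $hz^2\to0$ and $hz^3\to\infty$. Take $\varphi=L|w(t)|$.

The queue now holds the $m$ channels. The channel in place $j$ has $Y_i=\Pi^jY$ and threshold $\theta_i=\lambda^2hY_i$. We maintain the following invariant.

**(I)** Each channel has a *marked* branch that is $Y_i$-weak, and both of its reaches are at most $z^3\theta_i$.

The victim is the marked branch in place $0$. Advances of at most $\theta_i$ with slope one preserve (I), by (W) and $z^3+1\le\gamma z^3$.

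We use the following operation. Suppose $(i,\sigma)$ is advanced by $\xi$, both reaches of the channel are at most $r$, and $F_i=0$. For $4(r+\xi)\le U\le\kappa\xi$, a *kick of size $U$* proceeds as follows.

- If $\sigma w_i(t_k)\ge-hU/2$, use slope $U/\xi$ and mark $(i,-\sigma)$.
- Otherwise, use slope one and mark $(i,\sigma)$.

In both cases the marked branch $(i,\sigma')$ has reach at most $r+\xi$, the other reach is at most $r+U$, and $-\sigma'w_i(t_{k+1})\ge hU/4$.

A *trigger* is an advance exceeding the threshold of its channel. Take the largest such advance $\xi$, in channel $i$. Move $i$ to the last place and reset $Y=2\Pi\xi/(\lambda^2h)$, so that $\theta_i=2z^3\xi$ and $F_i=0$. The other channels keep (I), as in Section 4.2. Kick channel $i$ with $r=z^3\xi$ and $U=z^5\xi$. Its marked reach is then at most $2z^3\xi$, and its other reach is at most $2z^5\xi$.

Now watch this channel for $\lfloor z^2/24\rfloor$ steps, abandoning the watch if a new trigger occurs. In the absence of a new trigger there are two cases.

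*All its advances are at most $z\xi$.* The marked reach stays at most $3z^3\xi$. Hence $|w_i|\ge hz^5\xi/8$ throughout the watch.

*Some advance exceeds $z\xi$.* At the first such advance, which is at most $\theta_i\le4z^3\xi$, end the watch and kick with $r=3z^5\xi$ and $U=z^6\xi$. The marked reach is then at most $4z^5\xi$, and the other reach is at most $2z^6\xi$. During the next $\lfloor z/40\rfloor$ steps the marked reach stays at most $5z^5\xi$. Hence $|w_i|\ge hz^6\xi/8$ during these steps.

Both kicks preserve (I), since $2z^6\xi\le z^3\theta_i$ and $4z^5\xi\le\theta_i/(\lambda h)=\lambda Y_i$.

If there are infinitely many triggers, then $\xi\to\infty$ and the kicks make $w$ unbounded. If there are none, Lemma 4.1 applies from the start. If the last trigger is at step $k$, both cases above give

$$\int_{t_k}^{t_k+1}\varphi\ge c\,h^2z^7\xi=c'\,h^3z^{7-3/m}\,Y_k=c'\,C_*^{(7m-3)/(5m)}\,Y_k .$$

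This is at least $5Y_k$ for large $C_*$, so Lemma 4.1 applies again. We obtain the last main result.

**Theorem 4.2.** *Let $m\ge4$. There are $C,h_0>0$ such that, for $h\le h_0$ and $\kappa\ge C\,h^{-15m/(7m-3)}$, every controller has an unbounded trajectory on some delay-free admissible plant with identity inertia and $y_d=0$. With Theorem 3.2, for every $0\le\mu<1$,*

$$h^{-\frac{15m}{7m-2}+o(1)}\le\kappa_\mu^*(h)\le C\,h^{-\frac{15m}{7m-3}}\qquad(h\to0).$$

**Remark 4.1.** The constructed drifts depend explicitly on time, and the delay of Section 4.2 has downward jumps. The constructed branches are piecewise linear. Only their monotonicity and their values at the frontiers are used, so each steep segment may be smoothed when it is created, at the cost of a factor of two in $\kappa$.

**Remark 4.2.** For every $m\ge2$ we have $15m/(7m-2)>2+1/(2m-1)$. The exponent of $\kappa^*_\mu$ in $1/h$ therefore jumps at $\mu=1$, as the table shows.

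| $m$ | $\mu=1$: exact | $\mu<1$: at least | $\mu<1$: at most |
|---|---|---|---|
| 2 | $7/3$ | $5/2$ | not covered |
| 3 | $11/5$ | $45/19$ | not covered |
| 5 | $19/9$ | $25/11$ | $75/32$ |
| 10 | $39/19$ | $75/34$ | $150/67$ |
| $m\to\infty$ | $2$ | $15/7$ | $15/7$ |

## 5. Conclusions

For MIMO delay systems with linearly growing drift and diagonally dominant input gain, the largest dead-zone slope ratio that deterministic sampled-data feedback can tolerate has order $h^{-2-1/(2m-1)}$ as $h\to0$. This order is attained together with an ultimate tracking error $O(h)$. For diagonal gains and at least two inputs, a delay rate below one strictly increases the exponent, whose limit for many inputs is then $15/7$. The constants have not been optimized, and the exact exponent for a fixed $m\ge2$ and $\mu<1$ remains open.
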